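# A short correctness proof for symbolic communication plans under reachability and safety specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashimoto and Dimarogonas schedule the transmissions of a networked control system by searching a finite abstraction of the tracking error. Their setting is a Lipschitz discrete-time plant with bounded disturbances, a $\delta$-ISS control Lyapunov function with a bound on its feedback law, and a finite reference trajectory. They prove that a schedule accepted by the abstraction steers the state safely to a target, and that online rescheduling remains feasible and does the same if it is feasible initially. We derive both theorems from one scalar inequality. When forbidden transitions are given the value infinity, a schedule becomes a composition of nondecreasing maps, and the terminal error bound that it predicts cannot grow while it is followed. The same argument shows that the online scheme never communicates more often than an accepted offline schedule that communicates at time zero.

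**Index Terms.** Self-triggered control, reachability and safety, monotone maps.

## I. Introduction

When a feedback loop is closed over a network, every transmission costs bandwidth and energy. Event-triggered and self-triggered controllers lower this cost by leaving the loop open for part of the time [1]. Under state and input constraints, the intervals without feedback must be chosen so that no disturbance can cause a violation.

Hashimoto and Dimarogonas [2] treat this problem for a Lipschitz plant that admits a $\delta$-ISS control Lyapunov function and tracks a given reference through a possibly non-convex set. They round a bound on the tracking error upward to finitely many levels, obtaining an automaton that reads communication schedules. Their Theorem 1 says that every accepted schedule brings the state safely to the target. Their Theorem 2 covers schedules recomputed at each transmission, provided that the first computation is feasible. The proofs compare several sequences in turn: the true error, a worst-case error, a run of the automaton, and a run restarted from a new measurement.

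Other correctness results for symbolic controllers usually proceed through a relation between transition systems. For example, [3] uses an approximate alternating simulation to design a different self-triggered controller for disturbance-free plants. General refinement theorems are given in [4] and, for monotone systems, in [5], [6]. Closest to our use of order is the fact that the safe predecessor operator of a monotone system preserves lower sets [7], [8, Proposition 1]. We know of no proof of the two theorems above other than the one in [2].

Here we prove both theorems, under the hypotheses of [2], by following a single number: the terminal error bound predicted from the current error and the remaining schedule. A missing transition makes this number infinite, so one inequality expresses safety, admissibility of the inputs, and reachability together. Executing a step cannot increase the number, and rescheduling preserves the inequality by definition. No auxiliary error sequence, comparison of runs, or refinement theorem is needed.

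The ingredients have precedents. The model, the algorithms, the one-step estimates and their monotonicity come from [2]. Composing partial monotone maps along a path, with an absorbing value for failure, is familiar from energy automata [9], as is an infinite cost-to-go for infeasibility in dynamic programming [10]. Reusing the tail of the previous plan is standard in predictive control [11] and is also done in [2]; see [12] for predictive control with scalar error bounds. Our contribution is to combine these into one invariant that proves both theorems. No cited result is used in the proofs.

Sections II and III describe the plant and the control law. Section IV defines the abstraction and contains the proofs. Section V works through an example, and Section VI concludes.

**Notations.** We write $\mathbb N_{a:b}=\{a,\ldots,b\}$, $\mathrm{Id}$ for the identity, and $\|\cdot\|$ for the Euclidean norm. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero. Its unbounded members form $\mathcal K_\infty$, and we extend them by the value $\infty$ at $\infty$.

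## II. Problem formulation

### A. Plant and constraints

The plant is

$$x_{k+1}=f(x_k,u_k,w_k),\tag{1}$$

with state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$ and disturbance $w_k\in\mathcal W=\{w\in\mathbb R^n:\|w\|\le w_{\max}\}$. The admissible inputs form $\mathcal U=\{u:\|u\|\le u_{\max}\}$. A bounded safety set $\mathcal X$ contains an initial set $\mathcal X_I$ and a target set $\mathcal X_F$.

**Assumption 1.** There are $L_x,L_w>0$ such that

$$\|f(x,u,w)-f(y,u,w')\|\le L_x\|x-y\|+L_w\|w-w'\|\tag{2}$$

whenever $x,y\in\mathcal X$, $u\in\mathcal U$ and $w,w'\in\mathcal W$. □

### B. $\delta$-ISS control Lyapunov function

**Assumption 2.** There are a function $V:\mathbb R^n\times\mathbb R^n\to[0,\infty)$, a feedback law $\kappa$, and functions $\underline\alpha,\overline\alpha,\alpha,\alpha_u\in\mathcal K_\infty$ and $\rho,\rho_u\in\mathcal K$ such that, for all $x,y,u,w,w'$,

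$$\underline\alpha(\|x-y\|)\le V(x,y)\le\overline\alpha(\|x-y\|),\tag{3}$$

$$V\big(f(x,\kappa(x,y,u),w),\,f(y,u,w')\big)\le V(x,y)-\alpha(\|x-y\|)+\rho(\|w-w'\|),\tag{4}$$

$$\|\kappa(x,y,u)\|\le\alpha_u(\|x-y\|)+\rho_u(\|u\|).\tag{5}$$

□

Both assumptions are those of [2] and hold throughout. That paper also takes $V$ and $\kappa$ to be smooth and the state sets to be polygonal, which we do not need.

### C. Specification

**Definition 1.** A trajectory $x_0,\ldots,x_L$ of (1), with inputs $u_0,\ldots,u_{L-1}$, is *valid* if all its inputs lie in $\mathcal U$, all its states lie in $\mathcal X$, and $x_L\in\mathcal X_F$. □

The task is to obtain a valid trajectory from $x_0\in\mathcal X_I$ for every disturbance sequence in $\mathcal W$.

## III. Control strategy

As in [2], fix a horizon $L\ge1$, reference states $\hat x_0,\ldots,\hat x_L\in\mathcal X$ and reference inputs $\hat u_0,\ldots,\hat u_{L-1}\in\mathcal U$ with

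$$\hat x_0\in\mathcal X_I,\qquad \hat x_{k+1}=f(\hat x_k,\hat u_k,0),\qquad \hat x_L\in\mathcal X_F.$$

Write $c_k=1$ if the plant and the controller communicate at time $k$, and $c_k=0$ otherwise. The applied input is

$$u_k=\begin{cases}\kappa(x_k,\hat x_k,\hat u_k),&c_k=1,\\ \hat u_k,&c_k=0.\end{cases}\tag{6}$$

The tracking error is $v_k=V(x_k,\hat x_k)$. For $r\in[0,\infty]$, put $\mathcal B_k(r)=\{x:V(x,\hat x_k)\le r\}$. These sets increase with $r$, from $\mathcal B_k(0)=\{\hat x_k\}$ to $\mathcal B_k(\infty)=\mathbb R^n$. Fix margins $v_{k,\max}\in[0,\infty)$ such that

$$\mathcal B_k(v_{k,\max})\subseteq\mathcal X,\qquad k\in\mathbb N_{0:L}.\tag{7}$$

This covers both the maximal margins of [2] and their under-approximations.

## IV. Communication strategy

### A. The timed symbolic error system

We first recall the construction of [2]. Let $\lambda:[0,\infty)\to[0,\infty)$ be any nondecreasing function with

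$$\lambda(r)\ge r-\alpha(\overline\alpha^{-1}(r)).\tag{8}$$

The choice in [2] is $\lambda=\mathrm{Id}-\alpha_2$, where $\alpha_2$ is $\alpha\circ\overline\alpha^{-1}$, decreased if necessary to make $\lambda$ increasing. Define the nondecreasing functions

$$g_0(r)=\overline\alpha\big(L_x\underline\alpha^{-1}(r)+L_ww_{\max}\big),\qquad g_1(r)=\lambda(r)+\rho(w_{\max}),\tag{9}$$

with $g_0(\infty)=g_1(\infty)=\infty$.

Let $S\subset(0,\infty]$ be a finite set of *levels* containing $\infty$, and write

$$\lceil r\rceil=\min\{s\in S:s\ge r\}$$

for upward rounding to $S$. In [2] the finite levels are equally spaced, and each level labels a symbol. We identify a symbol with its level.

**Definition 2.** The *timed symbolic error system* $\mathcal T_A$ has state set $S\times\mathbb N_{0:L}$. For $k<L$, it has a transition from $(s,k)$ to $(s',k+1)$ with label $c\in\{0,1\}$ exactly when

- (D.1) $s'=\lceil g_c(s)\rceil$;
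- (D.2) $s\le v_{k,\max}$;
- (D.3) $s'\le v_{k+1,\max}$;
- (D.4) if $c=1$, then $\alpha_u(\underline\alpha^{-1}(s))+\rho_u(\|\hat u_k\|)\le u_{\max}$.

Its initial level $s_{init}$ is the least $s\in S$ with $\mathcal X_I\subseteq\mathcal B_0(s)$. A state $(s,L)$ is *terminal* if $\mathcal B_L(s)\subseteq\mathcal X_F$.

A *plan* is a word $p=(p_0,\ldots,p_{L-1})\in\{0,1\}^L$. It is *accepted from* $(s,k)$ if a path labeled $p_k,\ldots,p_{L-1}$ leads from $(s,k)$ to a terminal state. □

### B. Transitions as monotone maps

By (D.1), a state has at most one successor for each label. We may therefore define $G_{k,c}:[0,\infty]\to S$ by

$$G_{k,c}(r)=\begin{cases}s',&\text{if label }c\text{ leads from }(\lceil r\rceil,k)\text{ to }(s',k+1),\\ \infty,&\text{if there is no such transition.}\end{cases}\tag{10}$$

Condition (D.2) gives $G_{k,c}(\infty)=\infty$. The following lemma is the only place where the plant dynamics enter.

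**Lemma 1.** Let $k\in\mathbb N_{0:L-1}$.

(i) The maps $G_{k,0}$ and $G_{k,1}$ are nondecreasing.

(ii) For any $x_k\in\mathbb R^n$, $w_k\in\mathcal W$ and $c_k\in\{0,1\}$, the input (6) gives

$$v_{k+1}\le G_{k,c_k}(v_k).\tag{11}$$

If the right-hand side is finite, then $x_k\in\mathcal X$ and $u_k\in\mathcal U$. □

*Proof.* (i) Substitute $s=\lceil r\rceil$ and $s'=\lceil g_c(\lceil r\rceil)\rceil$. Each inequality in (D.2)–(D.4) is then an upper bound on a nondecreasing function of $r$. These conditions therefore hold together on an initial segment of $[0,\infty]$, possibly empty. The map $G_{k,c}$ equals the nondecreasing function $\lceil g_c(\lceil r\rceil)\rceil$ on that segment and equals $\infty$ beyond it.

(ii) We may assume that the right-hand side is finite, so that (D.2) and (D.4) hold for $s=\lceil v_k\rceil$. Then $x_k\in\mathcal X$ by (7). By (3), the distance $e=\|x_k-\hat x_k\|$ satisfies

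$$\overline\alpha^{-1}(v_k)\le e\le\underline\alpha^{-1}(s).$$

If $c_k=0$, then $u_k=\hat u_k\in\mathcal U$, and (2) and (3) give

$$v_{k+1}\le\overline\alpha(L_xe+L_ww_{\max})\le g_0(s).$$

If $c_k=1$, then $u_k\in\mathcal U$ by (5) and (D.4), while (4) and (8) give

$$v_{k+1}\le v_k-\alpha(e)+\rho(w_{\max})\le g_1(v_k)\le g_1(s).$$

In either case $v_{k+1}\le\lceil g_{c_k}(s)\rceil=G_{k,c_k}(v_k)$. ∎

### C. The predicted terminal error

For a plan $p$, set

$$J^p_k=G_{L-1,p_{L-1}}\circ\cdots\circ G_{k,p_k},\qquad J^p_L=\mathrm{Id}.\tag{12}$$

Like its factors, $J_k^p$ is nondecreasing and maps $\infty$ to $\infty$. Also let

$$\nu_F=\max\{s\in S\cup\{0\}:\mathcal B_L(s)\subseteq\mathcal X_F\}.\tag{13}$$

This number exists because $\hat x_L\in\mathcal X_F$, and it is finite because $\mathcal X_F$ is bounded. Since the sets $\mathcal B_L(s)$ are nested, a state $(s,L)$ is terminal exactly when $s\le\nu_F$.

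For $k<L$, the value $J_k^p(r)$ is the last level of the path that reads $p_k,\ldots,p_{L-1}$ from $(\lceil r\rceil,k)$, or $\infty$ if a transition is missing. Hence

$$p\text{ is accepted from }(\lceil r\rceil,k)\iff J_k^p(r)\le\nu_F.\tag{14}$$

**Lemma 2.** Let the controller store a plan $p$ that is initially accepted from $(\lceil v_0\rceil,0)$. At each time $k<L$, it may first replace $p$ by any plan accepted from $(\lceil v_k\rceil,k)$, and then (6) is applied with $c_k=p_k$. For all disturbances in $\mathcal W$, the plan stored on arrival at each time $k\in\mathbb N_{0:L}$ satisfies

$$J_k^p(v_k)\le\nu_F,\tag{15}$$

and the trajectory is valid. □

*Proof.* By (14), inequality (15) holds initially and after every replacement. Suppose that it holds when the input at time $k$ is applied. By (11) and monotonicity,

$$J^p_{k+1}(v_{k+1})\le J^p_{k+1}\big(G_{k,p_k}(v_k)\big)=J^p_k(v_k)\le\nu_F.\tag{16}$$

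This is (15) at time $k+1$. Since $J^p_{k+1}(\infty)=\infty$, it also shows that $G_{k,p_k}(v_k)$ is finite, so $x_k\in\mathcal X$ and $u_k\in\mathcal U$ by Lemma 1. At time $L$, inequality (15) reads $v_L\le\nu_F$, whence $x_L\in\mathcal X_F\subseteq\mathcal X$. ∎

### D. Offline communication plans

Making no replacements gives [2, Theorem 1].

**Theorem 1.** Under Assumptions 1 and 2, let $c=(c_0,\ldots,c_{L-1})$ be accepted from $(s_{init},0)$. Then (6) produces a valid trajectory for every $x_0\in\mathcal X_I$ and all $w_0,\ldots,w_{L-1}\in\mathcal W$. □

*Proof.* Since $v_0\le s_{init}$, we have $J_0^c(v_0)\le J_0^c(s_{init})\le\nu_F$. By (14), $c$ is accepted from $(\lceil v_0\rceil,0)$, and Lemma 2 applies. ∎

### E. Online communication plans

The online scheme minimizes the number of future transmissions whenever a measurement arrives.

**Algorithm 1.** Start with any plan $p$ having $p_0=1$. For $k=0,\ldots,L-1$:

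1. If $p_k=1$, receive $x_k$ and form
$$\mathcal P_k=\{q\in\{0,1\}^L:\ q_j=p_j\text{ for }j\le k,\ \ q\text{ is accepted from }(\lceil v_k\rceil,k)\}.$$
Replace $p$ by any member of $\mathcal P_k$ with the fewest ones. If $\mathcal P_k$ is empty, keep $p$.
2. Apply (6) with $c_k=p_k$.

This is Algorithm 3 of [2], written one time step at a time. There, $\lceil v_k\rceil$ is called $\mathsf{sym}(x_k)$, the minimization is called $\mathsf{optcom}$, and the reference inputs needed before the next communication are sent in one packet. The clause for empty $\mathcal P_k$ only makes the algorithm well defined in advance. Under the hypothesis below, it is never used.

Parts (E.1) and (E.2) of the next result are [2, Theorem 2]. Part (E.3) is an addition.

**Theorem 2.** Under Assumptions 1 and 2, let $x_0\in\mathcal X_I$, and suppose that some plan beginning with $1$ is accepted from $(\lceil v_0\rceil,0)$. For all $w_0,\ldots,w_{L-1}\in\mathcal W$, Algorithm 1 has the following properties.

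- (E.1) *Feasibility:* $\mathcal P_k\ne\emptyset$ whenever $c_k=1$.
- (E.2) *Validity:* the trajectory satisfies Definition 1.
- (E.3) *Communication count:* $\sum_kc_k\le\sum_kq_k$ for every $q\in\mathcal P_0$, and in particular for every plan $q$ with $q_0=1$ that is accepted from $(s_{init},0)$. □

*Proof.* The set $\mathcal P_0$ is nonempty and does not depend on the starting plan, which is overwritten at once. We may thus take the starting plan in $\mathcal P_0$. Lemma 2 then applies and gives (E.2). At each communication time, (14) and (15) show that the stored plan itself belongs to $\mathcal P_k$, which gives (E.1).

For the same reason, a replacement never increases the number of ones in $p$. The first replacement minimizes this number over $\mathcal P_0$, and the last stored plan is the executed schedule. This proves the inequality in (E.3). The offline plans mentioned there belong to $\mathcal P_0$ by the proof of Theorem 1. ∎

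### F. Discussion of the proof

The analytic estimates in Lemma 1(ii) are those of [2]. The simplification lies in what follows them. The original proofs use six inductions:

1. the true error is bounded by a worst-case error sequence;
2. that sequence is bounded by an accepting run;
3. in the online case, the true error is bounded by the optimal run until the next transmission;
4. a restarted run is bounded by the old one, with (D.1)–(D.4) checked along it;
5. feasibility is carried from one transmission to the next;
6. validity is carried along in the same way, with a case distinction at the last transmission.

Here they are replaced by the single induction (16) and the fact that a composition of nondecreasing maps is nondecreasing. The first two items belong to the offline theorem, so the larger saving is in the online theorem.

**Remark 1** (On the Lipschitz hypothesis). The estimate for $c_k=0$ needs $x_k\in\mathcal X$, because (2) is assumed only on $\mathcal X$. A proof that propagates the error with $g_0$ and $g_1$ must therefore establish safety in the same induction, a point left implicit in [2, Lemma 1]. Inequality (11) holds on all of $\mathbb R^n$, since its right-hand side is infinite at unsafe states. □

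## V. Illustrative example

Consider the scalar plant $x_{k+1}=x_k+u_k+w_k$ with $u_{\max}=5$, $w_{\max}=1$ and

$$\mathcal X=[-4,16],\qquad\mathcal X_I=[-3,3],\qquad\mathcal X_F=[9,15].$$

Take $L=4$, $\hat x_k=3k$, $\hat u_k=3$, $V(x,y)=|x-y|$ and $\kappa(x,y,u)=u-(x-y)/2$. We may use $g_0(r)=r+1$, $g_1(r)=r/2+1$ and the margins $4,7,10,7,4$. The inequality in (D.4) becomes $s/2+3\le5$. With $S=\{1,\ldots,10,\infty\}$, we get $s_{init}=\nu_F=3$ and the following values.

| Plan $p$ | 1000 | 1100 | 1010 | 1001 | 1011 |
|---|---|---|---|---|---|
| $J_0^p(3)$ | $\infty$ | $\infty$ | 4 | $\infty$ | 3 |

Thus an accepted offline plan beginning with $1$ needs three transmissions, and 1011 is optimal.

Now run Algorithm 1 from $x_0=2.5$ with zero disturbance, selecting 1011 at time zero.

| $k$ | 0 | 1 | 2, before replacement | 2, after replacement | 3 | 4 |
|---|---|---|---|---|---|---|
| $v_k$ | 2.5 | 1.25 | 1.25 | 1.25 | 0.625 | 0.625 |
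| $p$ | 1011 | 1011 | 1011 | 1010 | 1010 | 1010 |
| $J_k^p(v_k)$ | 3 | 3 | 2 | 3 | 2 | 0.625 |

The prediction does not increase while the plan is unchanged. At time 2, the controller uses the slack to cancel the last transmission. The prediction then rises, but it does not exceed $\nu_F$.

## VI. Conclusion and future work

Under Assumptions 1 and 2 and initial acceptance, the offline and online guarantees of [2] both follow from the invariant $J_k^p(v_k)\le\nu_F$. The invariant allows any rule for choosing among accepted plans; optimality is used only to bound the number of transmissions. As in [2], every scheduled transmission is assumed to arrive without delay. A natural next step is to incorporate delays and packet losses into the maps $G_{k,c}$.
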